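# Bandit Problems with Side Observations: A Continuum of Second-Order Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a two-armed bandit problem with side observations, a configuration that requires exploration forces an expected inferior sampling time of a constant times $\log t$. This paper asks how far that lower bound can be refined. We assume finitely many parameters and side values, regular reward laws, and a side process that does not depend on the configuration and has uniformly bounded expected waiting times. Rules must have $O(\log t)$ expected inferior sampling time under every configuration. Let $\alpha$ be the critical exponent for adding a term $(\log t)^\alpha$ to the bound. We prove that the possible values of $\alpha$ are exactly $1/2$, $1/4$, and all numbers in $[0,1/8]$. The interval is filled by problems that share a single Kullback-Leibler game. They are indexed by $\gamma\in[1/2,1]$ and have $\alpha=(1-\gamma)/4$, while the best exponent that one rule can maintain at all times is $(4-3\gamma)/20$. The number $\gamma$ is the exponent of planar Brownian motion in a wedge.**

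## I. INTRODUCTION

A player who faces two arms with unknown reward laws must keep testing the arm that looks worse. Lai and Robbins [1] showed that the number of such tests grows as $\log t$, and found the best constant. In the model of Woodroofe [2], the player also sees a side observation $X_t$ before each decision.

Wang, Kulkarni and Poor [3], [4], [5] treat the values of $X_t$ as sub-bandits with common parameters. When one arm is better in every sub-bandit, they obtain a lower bound $(\log t)/K_{C_0}$ from a game in which nature chooses a competing parameter and the player chooses a sub-bandit. For finite parameter sets and evenly distributed side observations, they attain it up to $o(\log t)$ under a saddle-point assumption. In general the first-order constant involves mixed strategies, as in [6], [7], [8]. Later schemes for structured bandits come with bounds on the lower-order terms [9], [10].

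Sharp second-order results are known in related settings. For classical bandits with bounded rewards the correction has order $\log\log t$ [11], [12]. In the sequential design of experiments, Keener [13] and Lalley and Lorden [14] obtain bounded corrections under nondegeneracy conditions. For tests with no choice of experiment, ties among the closest alternatives produce a square-root term [15]; see [16] for recent related work. In these results the correction has exponent $0$ or $1/2$ relative to the main term.

Under the conditions of Section II, we find all the exponents by which the lower bound can be improved.

1) **Isolated Exponents:** The only exponents above $1/8$ are $1/2$ and $1/4$. A finite elimination procedure on the game decides when each occurs.

2) **A Continuum of Exponents:** Every number in $[0,1/8]$ occurs, with 16 parameters, 384 side values, and one fixed payoff matrix. This is the main result. In particular, neither the game nor the elimination procedure determines the exponent.

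3) **Guarantees at All Times:** For the same problems we find the best exponent that a rule can keep at all large $t$. It takes every value in $[1/20,1/8]$.

Several ideas are borrowed. The change of measure is that of [1]. Steering a vector of log-likelihood ratios toward the diagonal comes from [13], [14]. Iterated square roots appear in multistage testing [17], and our elimination procedure resembles facial reduction [18]. The wedge exponent goes back to Spitzer [19].

Section II gives the formulation. Section III removes the side process from the problem. Sections IV and V treat the isolated exponents and the continuum. The proofs are in the appendices.

## II. GENERAL FORMULATION

The unknown configuration is $C_0=(\theta_1,\theta_2)\in\Theta^2$. Given the whole side process $\{X_t\}$, with values in $\mathbf X$, the rewards are independent. Arm $i$ at time $t$ has law $H_{\theta_i}(\cdot|X_t)$ and mean $\mu_{\theta_i}(X_t)$. The family $\{H_\theta\}$ is known. A rule chooses an arm from $X_t$ and the observed past, and may randomize.

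Let $T_i(t)$ count the pulls of arm $i$ up to time $t$. Let $T_{inf}(t)$ count the pulls of an arm whose current mean is strictly the smaller one. We assume the following throughout.

- *Ch:* The law of $\{X_t\}$ does not depend on the configuration.
- *R1:* $\Theta$ and $\mathbf X$ are finite.
- *R2:* For each $x$ and $\theta\ne\theta'$, the laws $H_\theta(\cdot|x)$ and $H_{\theta'}(\cdot|x)$ are mutually absolutely continuous and have different finite means. Their log-likelihood ratio has finite moments of all orders under both.
- *A1:* From any finite stopping time of $\{X_t\}$, the expected wait for any given $x$ is at most a constant $\bar T$.

Condition *A1* follows from the "uniformly strongly evenly distributed" property of [3]. It covers i.i.d. sequences of full support, irreducible Markov chains on $\mathbf X$, and periodic sequences that visit every value.

*Definition 2.1:* A rule is *logarithmic* if $\mathsf E_C\{T_{inf}(t)\}=O(\log t)$ for every $C\in\Theta^2$.

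The asymptotically tight schemes of [3] are logarithmic.

*Definition 2.2:* The configuration $C_0$ is *costly* if one arm, say arm 2, is better at every $x$, and the set
$$B=\{\theta:\ \mu_\theta(x)>\mu_{\theta_2}(x)\text{ for some }x\}$$
is nonempty.

For a costly $C_0$ and $Y\sim H_{\theta_1}(\cdot|x)$, define vectors in $\mathbf R^B$ by
$$Z_x(\theta)=\log\frac{dH_{\theta_1}(\cdot|x)}{dH_\theta(\cdot|x)}(Y),\qquad a_x=\mathsf EZ_x .$$
Thus $a_x(\theta)$ is the Kullback-Leibler number $I(\theta_1,\theta|x)$. The game with this payoff matrix has value
$$v=\min_q\max_x\,q\cdot a_x>0,$$
where $q$ ranges over probability vectors on $B$. Fix a minimizer $q^*$. The constant of [3] is $K_{C_0}=\min_{\theta\in B}\max_xa_x(\theta)$. It equals $v$ when the game has a pure saddle point.

*Definition 2.3 (Second-Order Exponents):* For a rule $\phi$, put
$$R_\phi(t)=\mathsf E_{C_0}\{T_{inf}(t)\}-\frac{\log t}{v},\qquad e_\phi(t)=\frac{\log\max\{1,R_\phi(t)\}}{\log\log t}.$$
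With infima taken over logarithmic rules, set
$$\alpha=\inf_\phi\liminf_{t\to\infty}e_\phi(t),\qquad \beta=\inf_\phi\limsup_{t\to\infty}e_\phi(t).$$

The exponent $\alpha$ measures how far the lower bound can be improved. For $0<\alpha'<\alpha$, every logarithmic rule satisfies $R_\phi(t)\ge(\log t)^{\alpha'}$ for all large $t$. For $\alpha'>\alpha$, some rule violates this infinitely often. The exponent $\beta$ plays the same role for upper bounds that hold at all large $t$.

*Theorem 2.1 (The Possible Exponents):* Over all problems satisfying *Ch, R1, R2, A1*, and all their costly configurations, the set of values of $\alpha$ is
$$[0,\tfrac18]\ \cup\ \{\tfrac14,\tfrac12\}.$$

This follows from Theorems 4.1, 4.2, 5.1 and 5.2, together with Example 1.

Below, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and vector inequalities hold coordinatewise. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the problem.

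## III. REDUCTION TO A CHOICE OF SUB-BANDITS

### A. Formulation

A *design* for a costly $C_0$ chooses values $x_1,x_2,\ldots$ freely and adaptively, possibly at random. After choosing $x_k$, it observes a fresh sample from $H_{\theta_1}(\cdot|x_k)$. Let $Z_k$ be the resulting log-likelihood vector and $S_k=Z_1+\cdots+Z_k$. For a target $b\in\mathbf R^B$, define
$$\tau(b)=\min\{k\ge0:S_k\ge b\},\qquad \rho(b)=v\,\mathsf E\tau(b)-q^*\cdot b .$$
Let $r(b)$ be the infimum of $\rho(b)$ over designs. For $b=n\mathbf 1$ we write $\tau(n)$, $\rho(n)$ and $r(n)$.

*Lemma 3.1:* For every design and integrable stopping time $\sigma$,
$$\mathsf E\tau(b)-\mathsf E\sigma\lesssim1+\mathsf E|(b-S_\sigma)^+| .$$
Moreover, $0\le\rho(b)\lesssim1+|b|$ and $|\rho(b)-\rho(b')|\lesssim1+|b-b'|$. The last two bounds also hold for $r$.

### B. Lower Bound

*Theorem 3.1:* For every logarithmic rule $\phi$ and costly $C_0$, there is a design with
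$$vR_\phi(t)\ge\rho(\log t)-O(\log\log t).$$

### C. Asymptotic Tightness

*Theorem 3.2:* Choose a design for each costly configuration. There is one logarithmic rule $\phi$ that satisfies
$$vR_\phi(t)\le\rho(\log t)+O(\log\log t)$$
under every costly configuration, and has bounded $\mathsf E\{T_{inf}(t)\}$ under all others.

*Corollary 3.1:* For costly $C_0$,
$$\alpha=\liminf_{n\to\infty}\frac{\log(1+r(n))}{\log n},\qquad \beta=\inf_{\text{designs}}\limsup_{n\to\infty}\frac{\log(1+\rho(n))}{\log n}\le\frac12 .$$

Only about $\log t$ exploratory pulls are needed among $t$ opportunities. The player can therefore wait for each requested sub-bandit, even when every request depends on the previous reward.

## IV. ISOLATED EXPONENTS

### A. Formulation

For $A\subset\mathbf X$, let $v(A)$ be the value of the game restricted to the rows in $A$, with $v(\emptyset)=0$. Let $Q(A)$ be the polytope of probability vectors $q$ such that $q\cdot a_x\le v$ for all $x\in A$. It always contains $q^*$.

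*Definition 4.1 (Depth):* Put $A_0=\mathbf X$. Let $A_{j+1}$ consist of those $x\in A_j$ for which the random variable $q\cdot Z_x$ is almost surely the same for all $q\in Q(A_j)$, and has mean $v$. The *depth* $d\in\{1,2,\ldots,\infty\}$ is the least $j$ with $v(A_j)<v$.

### B. Lower Bound

*Theorem 4.1:* For large $n$, we have $r(n)\gtrsim n^{1/2}$ if $d=1$, and $r(n)\gtrsim n^{1/4}$ if $d=2$.

### C. Asymptotic Tightness

*Theorem 4.2:* For each integer $0\le j\le d$, we have $r(n)=O(n^{2^{-j}})$.

Hence $\alpha=1/2$ at depth one, $\alpha=1/4$ at depth two, and $\alpha\le1/8$ otherwise.

*Corollary 4.1:* Suppose $K_{C_0}=v$. Then $\alpha=0$ if nature has a unique optimal mixed strategy, and $\alpha=1/2$ otherwise.

The intermediate exponents therefore arise only without a pure saddle point.

## V. A CONTINUUM OF EXPONENTS

### A. Formulation

Fix $\gamma\in[1/2,1]$ and put $\omega=\pi-\pi/(2\gamma)$. Define
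$$\nu_2=(1,0),\qquad \nu_3=(\sin\omega,\cos\omega),\qquad \nu_4=(\sin\omega,-\cos\omega).$$
The convex cone $\Gamma=\{z\in\mathbf R^2:\nu_i\cdot z\ge0,\ i=2,3,4\}$ has half-angle $\omega$. Its complement is a wedge of angle $\pi/\gamma$.

A side value is a pair $x=(y,u)$, with *type* $y\in\{1,2,3\}$ and signs $u=(u_0,\ldots,u_6)\in\{-1,1\}^7$. The parameters are $\theta_1$, $\theta_2$, and the 14 pairs $(i,s)$ with $0\le i\le6$ and $s=\pm1$.

An arm produces a Gaussian vector $G=(G_0,g,G'_0,\ldots,G'_6)\in\mathbf R^{10}$ with identity covariance, where $g=(g_1,g_2)$. Table I defines affine functions $\Delta_y(i)=b_y(i)+e_y(i)\cdot g$.

**TABLE I. The functions $\Delta_y(i)$**

| | $i=0$ | $i=1$ | $i=2,3,4$ | $i=5$ | $i=6$ |
|---|---|---|---|---|---|
| $y=1$ | $0$ | $g_1$ | $1$ | $0$ | $0$ |
| $y=2$ | $0$ | $0$ | $\nu_i\cdot g$ | $1$ | $1$ |
| $y=3$ | $0$ | $0$ | $0$ | $g_1$ | $-g_1$ |

Put $c_y(i)=(2+2b_y(i)-|e_y(i)|^2)^{1/2}\in[1,2]$. The mean of $G$ is $0$ under $\theta_1$ and $(1,0,\ldots,0)$ under $\theta_2$. Under $(i,s)$ it is $-m$, where $m$ is defined by
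$$m\cdot G=(1+su_i)G_0+e_y(i)\cdot g+s\,c_y(i)G'_i .$$

We now code $G$ as a real reward. At each $x$ the 16 Gaussian laws have distinct means, so they are linearly independent. Some simple function of $G$ therefore has expectations $1,2,\ldots,16$ under $\theta_1,\theta_2$ and the pairs $(i,s)$, in a fixed order. Add a small multiple of a Borel injection of $\mathbf R^{10}$ into $[0,1]$, and let the result be the reward. If the multiple is small enough, the map is injective and the order of the means is preserved. Likelihood ratios are unchanged.

Thus *R1* and *R2* hold, and the better arm never depends on $x$. The configuration $C_0=(\theta_1,\theta_2)$ is costly, with $B=\{(i,s)\}$. The side process may be any process satisfying *Ch* and *A1*. We call this the *wedge problem*.

Since $Z_x(i,s)=|m|^2/2+m\cdot G$, we have
$$Z_x(i,s)=(2+G_0)+\Delta_y(i)+s\,[\,u_i(1+G_0)+c_y(i)G'_i\,].\tag{1}$$
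The payoff matrix $a_x(i,s)=2+b_y(i)+su_i$ does not involve $\gamma$. Its value is $v=2$, and we take $q^*$ uniform on $(0,\pm1)$.

- *Example 1 (Depths One, Two and Three):* Let $A$ consist of all rows whose types lie in a given nonempty set. Then $v(A)=2$. Maximizing over $u$ shows that $q\in Q(A)$ exactly when $q(i,1)=q(i,-1)$ for all $i$, and $q$ vanishes wherever a type in $A$ has $b_y(i)=1$. By (1), the elimination removes type 1, then type 2, then type 3. So $d=3$ for every $\gamma$. If $\mathbf X$ is restricted to types 2 and 3, then $d=2$ and $\alpha=1/4$. If it is restricted to type 3, then $d=1$ and $\alpha=1/2$.

### B. Lower Bound

*Theorem 5.1:* In the wedge problem,
$$\alpha\ge\frac{1-\gamma}4,\qquad \beta\ge\frac{4-3\gamma}{20}.$$

### C. Asymptotic Tightness

*Theorem 5.2:* Both inequalities of Theorem 5.1 are equalities.

The exponents can be read from Table I, with $n=\log t$. Playing type 3 creates a deficit of order $n^{1/2}$. Repairing it with type 2 moves a planar walk a distance $n^{1/4}$. Repairing that with type 1 leaves a loss of $n^{1/8}$, which nothing can offset.

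The price of the last repair is concave in the distance, so it pays to keep playing type 2 in the hope that the walk enters $\Gamma$. The walk reaches distance $\Lambda$ first with probability about $(n^{1/4}/\Lambda)^\gamma$, and the repair then costs $\sqrt\Lambda$. For one horizon, $\Lambda$ can be as large as $\sqrt n$. If all horizons count, the wait also leaves a deficit $\Lambda$ during a fraction $\Lambda^2/n$ of them. Balancing $\Lambda^3/n$ against $\sqrt\Lambda$ gives $\Lambda=n^{2/5}$.

## VI. CONCLUSIONS

Under *Ch, R1, R2* and *A1*, the second-order exponents do not depend on the side process, but they can vary continuously with the correlations among log-likelihood ratios. Table II collects the results. We have determined all possible values of $\alpha$. The set of possible values of $\beta$ contains $[1/20,1/8]$, but we have not determined it completely.

**TABLE II. Summary for costly configurations**

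| Characterization | $\alpha$ | $\beta$ |
|---|---|---|
| $d=1$ | $1/2$ | $1/2$ |
| $d=2$ | $1/4$ | in $[1/4,1/2]$ |
| $3\le d<\infty$ | at most $2^{-d}$ | in $[\alpha,1/2]$ |
| $d=\infty$ | $0$ | at most $1/2$ |
| Wedge problem ($d=3$) | $(1-\gamma)/4$ | $(4-3\gamma)/20$ |

## APPENDIX I. PROOFS FOR SECTION III

Let $\lambda<1$ be the largest affinity $\int\sqrt{dH_\theta(\cdot|x)\,dH_{\theta'}(\cdot|x)}$ over $x$ and $\theta\neq\theta'$. Let $\mathcal L_k$ be the log-likelihood ratio of an arm's true parameter to another parameter after $k$ adaptively chosen samples. Both $\lambda^{-k}e^{-\mathcal L_k/2}$ and $e^{-\mathcal L_k}$ are nonnegative supermartingales. Hence
$$\mathsf P(\mathcal L_k<z)\le e^{z/2}\lambda^k,\qquad \mathsf P(\inf_k\mathcal L_k\le-z)\le e^{-z}.\tag{2}$$

*Proof of Lemma 3.1:* By (2), $\mathsf P(\tau(b)>k)\le|B|e^{|b^+|/2}\lambda^k$. Thus $\mathsf E\tau(b)\lesssim1+|b^+|$. Apply this to the design continued from $\sigma$ to get the first claim. Wald's identity gives $q^*\cdot b\le\mathsf E\,q^*\cdot S_{\tau(b)}\le v\mathsf E\tau(b)$, so $\rho\ge0$. The remaining bounds follow by taking $\sigma=0$ and $\sigma=\tau(b')$. ∎

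*Proof of Theorem 3.1:* Draw the side process, the rewards of arm 2 and the randomization of $\phi$ in advance. The successive pulls of arm 1 then form a design, continued arbitrarily if they cease. The count $T_1(t)$ is a stopping time for this design.

Fix $\theta\in B$ and $x$ with $\mu_\theta(x)>\mu_{\theta_2}(x)$. Then $\mathcal L=S_{T_1(t)}(\theta)$ is the log-likelihood ratio of $C_0$ to $C'=(\theta,\theta_2)$ at time $t$. Put $k=\lceil t/\log^2t\rceil$. Let $E$ be the event that $x$ appears at least $k$ times by time $t$ and $T_1(t)\le k/2$.

By *A1*, Definition 2.1 and Markov's inequality, $\mathsf P_{C_0}(E^c)=O(\log^{-2}t)$. Under $C'$, the event $E$ entails $k/2$ inferior pulls, so $\mathsf P_{C'}(E)=O(t^{-1}\log^3t)$. For $n=\log t-5\log\log t$,
$$\mathsf P_{C_0}(\mathcal L<n)\le\mathsf P_{C_0}(E^c)+e^n\mathsf P_{C'}(E)=O(\log^{-2}t).$$
Also $\mathsf E\mathcal L^-\le1$ by (2). Hence $\mathsf E(\log t-\mathcal L)^+=O(\log\log t)$. Apply Lemma 3.1 with $\sigma=T_1(t)$. ∎

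*Proof of Theorem 3.2:* Let $f(t)=\log t+2\log\log(t+2)$, so that $\sum_te^{-f(t)}<\infty$.

*The rule.* Keep a record of all pulls of each arm. For each costly configuration, also keep a record of the pulls fed to its design. The *evidence* against $\theta$ on arm $i$ is the largest value reached so far by a log-likelihood ratio of any $\theta'$ to $\theta$, on any record of that arm.

Let $\hat C=(\hat\theta_1,\hat\theta_2)$ be the maximum likelihood estimate from all pulls. At time $t$, let $j$ be the better arm at $X_t$ under $\hat C$. If $\hat\theta_1=\hat\theta_2$, let $j$ be an arm with fewest pulls. Let $i$ be the other arm, and write $T_i,T_j$ for the current counts. Take the first step that applies.

1. If $T_j\le T_i$, pull $j$.
2. *(Planned pull.)* If $\hat C$ is costly, its design currently requests $X_t$, and some coordinate of that design's sum is below $f(4t)$, pull $i$ and feed the reward to the design.
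3. *(Forced pull.)* If some $\theta$ with $\mu_\theta(X_t)>\mu_{\hat\theta_j}(X_t)$ has evidence below $f(t)$ on arm $i$, pull $i$.
4. Pull $j$.

*Counting inferior pulls.* Let the true configuration be $C=(\theta_1,\theta_2)$. We may assume $\theta_1\ne\theta_2$. Put $c=\log(1/\lambda)$. Let $\kappa\ge1$ be least such that, whenever a record has $k\ge\kappa$ entries, all log-likelihood ratios of the true parameter to others are at least $ck$. By (2), $\kappa$ has a geometric tail. Also by (2), the evidence against the true parameters is below $f(t)$ for all $t>t_0$, where $\mathsf Et_0\lesssim\sum_te^{-f(t)}<\infty$.

Call a pull *early* if its arm has fewer than $\kappa$ previous pulls. At a non-early pull in Steps 1–3, both arms have at least $\kappa$ pulls, so $\hat C=C$. Such a pull in Step 1 is therefore not inferior. Neither is a non-early pull in Step 4 after $t_0$, since otherwise $\theta_i$ would have triggered Step 3. Thus
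$$T_{inf}(t)\le2\kappa+t_0+P(t)+F(t),$$
where $P$ and $F$ count the non-early planned and forced pulls.

If $C$ is not costly, then $P=0$. Otherwise $P(t)\le\tau(f(4t))$ for the design of $C$. The definition of $\kappa$ also gives $P(t)\lesssim\kappa+f(4t)$ and $F(t)\lesssim1+f(t)$. By Lemma 3.1, it remains to prove $\mathsf EF(\infty)<\infty$.

*Forced pulls.* If $\theta_1$ or $\theta_2$ has the largest mean in $\Theta$ at every $x$, then $F=0$. Assume this is not so.

Split each block $(2^m,2^{m+1}]$ into consecutive *rounds*, each ending once all side values have appeared. By *A1*, the block has fewer than $m^2$ complete rounds with probability at most $m^2|\mathbf X|\bar T2^{-m}$.

Let $\zeta$ be the largest evidence on any arm while it has fewer than $\kappa$ pulls. By the Cauchy-Schwarz inequality, $\mathsf E\zeta\lesssim\sum_k\mathsf P(\kappa\ge k)^{1/2}<\infty$. There is therefore an integrable index $m_*$, exceeding any prescribed constant, such that every block $m\ge m_*$ has at least $m^2$ rounds, $m\ge\kappa$, and $f(2^m)>\zeta$.

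Fix $m\ge m_*$. Only $O(m)$ pulls in the block are early, planned or forced. So at least $m^2/2$ rounds contain no such pull. Call these rounds *clean*.

Both arms have at least $\kappa$ pulls at the start of a clean round. Suppose instead that arm 1 has fewer. Then arm 2 is pulled throughout the round by Step 4, with $\hat\theta_2=\theta_2$. At some $x$, some $\theta$ beats $\theta_2$, and its evidence on arm 1 is at most $\zeta<f(t)$. Step 3 would apply, a contradiction. The same argument holds for arm 2. Hence $\hat C=C$ in clean rounds, and all their pulls go to the better arm.

If each arm is better somewhere, both receive at least $m^2/2$ pulls. The evidence against every false parameter is then at least $cm^2/2\ge f(2^{m+2})$.

Otherwise $C$ is costly, with arm 2 better, say. In the last clean round $T_2\ge m^2/2-1$, and the requested value appears without a planned pull. At that moment either $T_1\ge T_2$, or all coordinates of the design's sum are at least $f(2^{m+2})$. In both cases the evidence on arm 1 against every $\theta\in B$ is at least $f(2^{m+2})$.

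Thus block $m+1$ has no forced pull, and $F(\infty)\lesssim m_*$. ∎

*Proof of Corollary 3.1:* Theorems 3.1 and 3.2 let us replace rules by designs in Definition 2.3. Lemma 3.1 lets us replace the levels $\log t$ by all real $n$. This gives the formula for $\beta$ and the inequality "$\ge$" for $\alpha$.

For the reverse inequality, take levels $n_l$ that realize the lower limit, with $n_{l+1}\ge e^{n_l}$. Run nearly optimal designs for these levels in turn, each until its own sum reaches its target. The earlier sums are nonnegative, so $\rho(n_l)\le r(n_l)+O(\log n_l)$.

Finally, draw the $x_k$ independently from an optimal strategy of the player. Lemma 3.1 with $\sigma=\lceil n/v\rceil$ gives $\rho(n)=O(\sqrt n)$. ∎

## APPENDIX II. PROOFS FOR SECTION IV

We use two published inequalities.

- *Burkholder* [20]: for a martingale $M$ with $M_0=0$ and any $z>0$,
$$\mathsf P\Big(\sum_k(M_k-M_{k-1})^2>z^2\Big)\le\frac3z\sup_k\mathsf E|M_k| .$$
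- *Hoffman* [21]: the distance from a point to the solution set of a fixed, feasible, finite system of linear inequalities is at most a constant times the largest violation.

*Lemma A:* For each $x$, fix a square-integrable function $\xi_x$ of the sample at $x$. Let $M_k$ be the sum of the centered values $\xi_x-\mathsf E\xi_x$ over the first $k$ steps of a design. Let $\sigma$ be an integrable stopping time. Let $N$ count the steps up to $\sigma$ that use a row with nonconstant $\xi_x$. Then for $k\ge1$,
$$\mathsf P(N\ge k)\lesssim(1+\mathsf EM_\sigma^-)/\sqrt k,$$
with a constant that depends on the $\xi_x$ but not on the design.

*Proof:* The stopped martingale is bounded in $L^2$, so $\sup_k\mathsf E|M_{\sigma\wedge k}|=2\mathsf EM_\sigma^-$. If $N\ge k$, some nonconstant row is used at least $k/|\mathbf X|$ times. The samples at successive uses of a row are i.i.d. Hence, for some $c>0$, the squares of its first $\lceil k/|\mathbf X|\rceil$ centered values sum to more than $ck$, except with probability $O(e^{-ck})$. Apply Burkholder's inequality. ∎

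*Proof of Theorem 4.1:* For each $n$, take a design with $\rho(n)\le r(n)+1=O(\sqrt n)$. Write $\tau=\tau(n)$. Let $N(A)$ count the steps up to $\tau$ that use rows in $A$. Define
$$W=(q^*\cdot S_\tau-n)+\sum_{k\le\tau}(v-q^*\cdot a_{x_k}).$$
Both terms are nonnegative, and $\mathsf EW=\rho(n)$. The difference $W-(v\tau-n)$ is a stopped martingale with second moment $O(n)$. Hence $v\tau=n+O_P(\sqrt n)$.

If $v(A)<v$, choose $q$ with $q\cdot a_x\le v(A)$ on $A$. Then $n\le q\cdot S_\tau\le v(A)\tau+O(N(A^c))+O_P(\sqrt n)$. Therefore, for some $c>0$,
$$\mathsf P(N(A^c)\ge cn)\to1.\tag{3}$$

For $j\in\{0,1\}$ and a vertex $q$ of $Q(A_j)$, put
$$\xi_x=(q-q^*)\cdot Z_x-(v-q^*\cdot a_x)\quad(x\in A_j),$$
and $\xi_x=0$ elsewhere. On $A_j$ its mean is $q\cdot a_x-v\le0$. Every row of $A_j\setminus A_{j+1}$ has, for some vertex, either nonconstant $\xi_x$ or negative mean.

Write the sum of these variables up to $\tau$ as $M_\tau-\Sigma$, with $M$ as in Lemma A. Here $\Sigma\ge0$ is minus the sum of the means. Since $q\cdot S_\tau\ge n$,
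$$M_\tau-\Sigma\ge-W-2\sum_{k\le\tau,\ x_k\notin A_j}|Z_k|.\tag{4}$$

Take $j=0$. The last sum is empty, so $\mathsf EM_\tau^-\le\rho(n)$ and $\mathsf E\Sigma\le\rho(n)$. Lemma A and Markov's inequality, applied to each vertex, give
$$\mathsf P(N(A_1^c)\ge k)\lesssim(1+\rho(n))/\sqrt k.\tag{5}$$
If $d=1$, then (3) and (5) give $\rho(n)\gtrsim\sqrt n$.

Let $d=2$, and suppose $r(n)=o(n^{1/4})$ along a subsequence. By (5), $N(A_1^c)=o_P(\sqrt n)$. Take $j=1$. The right side of (4) is then $o_P(\sqrt n)$. Since $M_\tau/\sqrt n$ is bounded in $L^2$, we obtain $\mathsf EM_\tau^-=o(\sqrt n)$ and $\Sigma=O_P(\sqrt n)$. Lemma A and the bound on $\Sigma$ give $N(A_1\setminus A_2)=o_P(n)$. Thus $N(A_2^c)=o_P(n)$, contradicting (3). ∎

*Proof of Theorem 4.2:* Let $U_0=\mathbf R^B$. Let $U_{j+1}$ be the subspace of vectors $b$ for which $q\cdot b$ is constant on $Q(A_j)$. These subspaces decrease and contain $\mathbf 1$. For $x\in A_j$, we have $Z_x\in U_j$ almost surely.

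Write $\ell(b)=q^*\cdot b$ and $b^\perp=b-\ell(b)\mathbf 1$. We show by induction on $j\le d$, with constants depending on $j$, that for some $c_j>0$,
$$r(b)\lesssim(1+\ell(b))^{2^{-j}}\quad\text{on}\quad\mathcal K_j=\{b\in U_j:|b^\perp|\le c_j\ell(b)\}.$$
This suffices, since $n\mathbf 1\in\mathcal K_j$. Lemma 3.1 gives the case $j=0$ with $c_0=1$.

Let $j<d$. Since $v(A_j)=v$, Hoffman's inequality gives $\eta>0$ such that every probability vector $q$ satisfies
$$\max_{x\in A_j}q\cdot a_x\ge v+\eta\,\mathrm{dist}(q,Q(A_j)).$$
Put $c_{j+1}=\min\{c_j/2,\eta/v\}$. Take $b\in\mathcal K_{j+1}$, and assume without loss that $\ell=\ell(b)\ge v$. If $q'$ is the point of $Q(A_j)$ nearest to $q$, then
$$q\cdot b-\ell=(q-q')\cdot b^\perp\le(\eta\ell/v)\,|q-q'|.$$
Thus $\max_{x\in A_j}q\cdot a_x\ge v\,q\cdot b/\ell$ for all $q$. By the minimax theorem, some distribution $p$ on $A_j$ has $\sum_xp_xa_x\ge vb/\ell$.

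Use a deterministic sequence of rows in $A_j$ whose counts after $k$ steps are within $|\mathbf X|$ of $kp$. Put
$$M_k=S_k-\mathsf ES_k\in U_j,\qquad \ell_k=\ell-kv,\qquad b_k=(\ell_k/\ell)b-M_k.$$
Then $b-S_k\le b_k+c\mathbf 1$ for a constant $c$. Because $c_{j+1}\le c_j/2$, there is $\epsilon>0$ such that $|M_k|\le\epsilon\ell_k$ implies $b_k\in\mathcal K_j$ and $\ell(b_k)\le2\ell_k$.

Let $\sigma$ be the first $k$ with $|M_k|>\epsilon\ell_k$, or $\lfloor\ell/v\rfloor$ if that comes sooner. Then
$$b_{\sigma-1}\in\mathcal K_j,\qquad \ell(b_{\sigma-1})\lesssim1+|M_\sigma|,\qquad |b_\sigma-b_{\sigma-1}|\lesssim1+|Z_\sigma|.$$
Continue with a nearly optimal design for the target $b_\sigma+c\mathbf 1$, rounded up to integers. Since $\mathsf E\{v\sigma+\ell(b_\sigma)\}=\ell$, the induction hypothesis and Lemma 3.1 give
$$r(b)\lesssim\mathsf E(1+|M_\sigma|)^{2^{-j}}+\mathsf E\max_{k\le\ell/v}|Z_k|.$$
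We have $\mathsf E|M_\sigma|^2\lesssim\ell$, and the $Z_k$ have bounded moments of order $2^{j+1}$. Both terms are therefore $O(\ell^{2^{-j-1}})$. ∎

*Proof of Corollary 4.1:* We may take $q^*$ to be the point mass at some $\theta^*$. Suppose $q\cdot Z_x=Z_x(\theta^*)$ almost surely. Then the $q$-weighted geometric mean of the densities at $x$ equals the density of $\theta^*$, and so integrates to one. Equality in Hölder's inequality and *R2* force $q=q^*$. Hence $A_1=\emptyset$ and $d=1$ unless $Q(\mathbf X)=\{q^*\}$.

If $Q(\mathbf X)=\{q^*\}$, then $A_1=\{x:a_x(\theta^*)=v\}\neq\emptyset$. A small step from $q^*$ toward any point of $Q(A_1)$ stays in $Q(\mathbf X)$. So $Q(A_1)=\{q^*\}$, which gives $v(A_1)=v$ and $A_2=A_1$. Thus $d=\infty$. ∎

## APPENDIX III. PROOFS FOR SECTION V

Summing the three terms of (1), write
$$S_k(i,s)=L_k+D_k(i)+sV_k(i).$$
Under any design, $L$ is a random walk with $\mathcal N(2,1)$ steps. Let $N_y(k)$ count the steps of type $y$. Let $\Pi_k$ be the sum of $g$ over steps of type 2, and $J_k$ the sum of $g_1$ over steps of type 3. Then $D(0)=0$, the process $D(1)$ is the sum of $g_1$ over steps of type 1, and
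$$D(i)=N_1+\nu_i\cdot\Pi\quad(i=2,3,4),\qquad D(5)=N_2+J,\qquad D(6)=N_2-J.$$

Put $\delta(z)=\mathrm{dist}(z,\Gamma)$. By Hoffman's inequality, $\delta(z)$ is comparable to $\max_i(\nu_i\cdot z)^-$.

Call an event *negligible* if its probability is $O(n^{-p})$ for every $p$, uniformly over designs. The variables averaged below have second moments polynomial in $n$, so negligible events contribute $o(1)$.

Consider the martingales $L_k-2k$, $\Pi_k$, $J_k$, and the centered parts of the $V_k(i)$. Their steps are conditionally Gaussian with bounded variance. By a union bound, outside a negligible event each of them satisfies
$$|M_k-M_j|\le\sqrt{k-j}\,\log\max\{n,k\}\qquad\text{for all }j<k.\tag{6}$$

### A. Proof of Theorem 5.1

Fix a design. For the bound on $\alpha$, put $w=1+\rho(n)$ and $\Lambda=2\sqrt n\log n$. For the bound on $\beta$, put $w=1+\sup_{0\le n'\le4n}\rho(n')$ and $\Lambda=n^{2/5}$. In both cases we prove, uniformly over designs, that
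$$w\ge n^{\gamma/4-o(1)}\Lambda^{1/2-\gamma}.\tag{7}$$
The two choices of $\Lambda$ give the exponents $(1-\gamma)/4$ and $(4-3\gamma)/20$, so Corollary 3.1 then finishes the proof. We may assume $w\le n^{1/5}$.

For a level $n'$, let $W(n')=L_{\tau(n')}-n'$. Average the inequalities $S_{\tau(n')}(i,s)\ge n'$ over $s$ and use Wald's identity. This gives
$$W(n')\ge0,\qquad \mathsf EW(n')=\rho(n'),\qquad D_{\tau(n')}(i)\ge-W(n').\tag{8}$$
Write $\tau=\tau(n)$ and $W=W(n)$. As in Appendix II, $\tau=n/2+O_P(\sqrt n)$. Under (6), the event $\tau>n$ forces $W\ge n/2$. So $\mathsf P(\tau>n)\lesssim w/n$.

*Step 1: Type 1 is rarely used.* Lemma A, applied to $D(1)$, and (8) give
$$\mathsf P(N_1(\tau(n'))\ge z)\lesssim(1+\rho(n'))/\sqrt z\qquad(z\ge1).\tag{9}$$
Also by (8), $\delta(\Pi_\tau)\lesssim N_1(\tau)+W$. Hence
$$\mathsf P(\delta(\Pi_\tau)\ge z)\lesssim w/\sqrt z\qquad(z\ge1).\tag{10}$$

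*Step 2: Type 2 must be used.* Write $J_k=\tilde J_{N_3(k)}$, where $\tilde J$ is a standard Gaussian random walk. On the event $N_2(\tau)<\epsilon\sqrt n$, estimate (9) gives $N_3(\tau)=n/2+o_P(n)$. On that event, Kolmogorov's inequality then gives $J_\tau=\tilde J_{\lfloor n/2\rfloor}+o_P(\sqrt n)$.

By (8), $|J_\tau|\le N_2(\tau)+W$, and $W=o_P(\sqrt n)$. Thus
$$\mathsf P(N_2(\tau)<\epsilon\sqrt n)\le\mathsf P(|\mathcal N(0,1/2)|\le\epsilon)+o(1).$$
Fix $\epsilon>0$ so that this is below $0.1$ for large $n$.

*Step 3: A subharmonic potential.* Define $h=0$ on $\Gamma$, and
$$h(z)=|z|^\gamma\sin\big(\gamma(\arg z-\omega)\big)\qquad\text{for }\omega<\arg z<2\pi-\omega .$$
This function is continuous, nonnegative, and harmonic where it is positive. It is therefore subharmonic on the plane. Each step of $\Pi$ is conditionally either zero or an isotropic Gaussian, so $h(\Pi_k)$ is a submartingale. On the unit circle $h\lesssim\delta\le\delta^\gamma$, so $h\lesssim\delta^\gamma$ everywhere by homogeneity.

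Let $\sigma$ be the first $k$ with $\delta(\Pi_k)\ge\Lambda$, and put $\eta=\min\{\tau,\sigma,\lfloor n\rfloor\}$. Put $k_1=\lfloor\epsilon\sqrt n\rfloor$, and let $\eta_1$ be the time of the $k_1$-th step of type 2. Since $\Lambda/\sqrt{k_1}\to\infty$, Step 2 gives $\mathsf P(\eta_1\le\eta)\ge0.8$ for large $n$.

The sum of the first $k_1$ planar steps, extended by independent steps if necessary, is $\sqrt{k_1}$ times a standard Gaussian vector. The function $h$ is positive on a half-plane. So for some $c>0$, its value at this sum exceeds $ck_1^{\gamma/2}$ with probability at least $0.4$. Optional stopping gives
$$\mathsf Eh(\Pi_\eta)\ge\mathsf Eh(\Pi_{\eta\wedge\eta_1})\gtrsim n^{\gamma/4}.$$

We next bound the same expectation from above. If $\tau\le n<\sigma$, then $\delta(\Pi_\eta)=\min\{\delta(\Pi_\tau),\Lambda\}$. By (10),
$$\mathsf E\min\{\delta(\Pi_\tau),\Lambda\}^\gamma\lesssim1+w\int_1^\Lambda z^{\gamma-3/2}dz\lesssim w\Lambda^{\gamma-1/2}\log\Lambda .$$
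In all other cases (6) gives $\delta(\Pi_\eta)\le2\Lambda$. Using $\mathsf P(\tau>n)\lesssim w/n$, we obtain
$$n^{\gamma/4}\lesssim\Lambda^\gamma\big[\,w\Lambda^{-1/2}\log\Lambda+\mathsf P(\sigma\le n)\,\big].\tag{11}$$
If $\Lambda=2\sqrt n\log n$, the event $\sigma\le n$ is negligible by (6). This proves (7) in the first case.

*Step 4: The price of a long excursion.* Now let $\Lambda=n^{2/5}$, and put $l=\lfloor\Lambda^2/(100\log^2n)\rfloor$. For a small constant $c>0$, let $E$ be the event that (6) holds, $\sigma\le n$, and $N_1(\tau(4n))\le c\Lambda$.

On $E$ we have $\tau(4n)>\sigma+l$, because $L$ has not reached $4n$ by then. For $\sigma\le k\le\sigma+l$, we also have $\delta(\Pi_k)\ge\Lambda/2$. If $c$ is small enough, it follows that $\min_iD_k(i)\le-c\Lambda$ throughout this interval.

Consider the integer levels $n'$ with $L_\sigma+\log^2n<n'\le L_\sigma+l$. On $E$ there are at least $l/2$ of them, and all lie in $[1,4n]$. By (6), $\max_{k\le\sigma}L_k\le L_\sigma+\log^2n$, so each has $\tau(n')>\sigma$. There are two possibilities.

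- If $\tau(n')\le\sigma+l$, then (8) gives $W(n')\ge c\Lambda$.
- If $\tau(n')>\sigma+l$, then (6) gives $L_{\tau(n')}\ge L_\sigma+3l/2$. Hence $W(n')\ge l/2\ge c\Lambda$.

Thus the sum of $W(n')$ over integers $1\le n'\le4n$ is at least $cl\Lambda/2$ on $E$. Its mean is at most $4nw$. Markov's inequality and (9) give
$$\mathsf P(\sigma\le n)\lesssim\frac{nw}{l\Lambda}+\frac w{\sqrt\Lambda}\lesssim w\Lambda^{-1/2}\log^2n,$$
since $n/\Lambda^3=\Lambda^{-1/2}$. Substituting in (11) proves (7). ∎

### B. Proof of Theorem 5.2

*Step 1: The signs.* Choose $u_i=-1$ when $V(i)\ge0$, and $u_i=1$ otherwise. Then $V(i)$ has unit drift toward zero. Suppose (6) holds and consider times up to $n$. Just after a change of sign, $|V(i)|\le1+\log n$. Over $j$ further steps without a change, $|V(i)|$ grows by at most $\sqrt j\log n-j$. Hence $|V_k(i)|\lesssim\log^2n$ for all $k\le n$.

The types will be chosen using only the vectors $g$ and independent randomization. The process $D$ is then independent of $L$. Let $\sigma$ now be the first $k$ with $L_k\ge n$. Under (6), we have $n/3\le\sigma\le n$ and $L_\sigma-n\le2+\log n$. Wald's identity and Lemma 3.1 yield
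$$\rho(n)\lesssim\log^2n+\max_{n/3\le k\le n}\ \sum_i\mathsf ED_k(i)^-.\tag{12}$$

*Step 2: Bursts.* For large $m$ and $m^{2/5}\le\Lambda\le\sqrt m$, an $(m,\Lambda)$-*burst* is the following procedure. Here $\Pi'$ is the increment of $\Pi$ since the burst began.

1. Take $k_0=\lceil\sqrt m\log m\rceil$ steps of type 2.
2. Continue with type 2 until $\delta(\Pi')\le\log m$, which is a *success*, or until $\lfloor\Lambda^2\rfloor$ steps have been taken in all.
3. If there was no success, take $\lceil\Lambda\log m\rceil$ steps of type 1.

A burst has at most $2\Lambda^2$ steps. We claim that, uniformly for $1\le j\le\Lambda^2$,
$$\mathsf P(\text{no success before step }j)\le m^{o(1)}(\sqrt m/j)^{\gamma/2}.\tag{13}$$
In proving this, "negligible" refers to $m$. The bound is trivial for $j\le\sqrt m\log^6m$, so take $j$ larger.

Embed the planar steps in a Brownian motion, and put $R=\sqrt j/\log m$. Outside a negligible event, three things hold:

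- its position $z$ at time $k_0$ satisfies $|z|\le\sqrt{k_0}\log m<R$;
- it leaves the disc of radius $R$ between times $k_0$ and $j-2$;
- its oscillation on each unit time interval up to $j$ is at most $\log m$.

So if it touches $\Gamma$ after $k_0$ and before leaving the disc, there is a success before step $j$.

Fix $0<\gamma'<\gamma$. The function $|z|^{\gamma'}\cos(\gamma'(\arg z-\pi))$ is harmonic in the complement of $\Gamma$, and comparable to $|z|^{\gamma'}$ there. By optional stopping, the probability of leaving the disc before touching $\Gamma$ is $O((|z|/R)^{\gamma'})$. Since $\gamma'$ is arbitrary, (13) follows.

After a success, the burst has added at least $-\log m$ to each of $D(2),D(3),D(4)$, and nothing to $D(1)$. After a failure, it has added a nonnegative amount to the first three, outside a negligible event. It has then added to $D(1)$ a centered Gaussian variable of variance $\lceil\Lambda\log m\rceil$. By (13), the negative parts of its contributions to $D(1),\ldots,D(4)$ have means at most
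$$m^{o(1)}\big[1+\sqrt\Lambda\,(\sqrt m/\Lambda^2)^{\gamma/2}\big]=m^{\gamma/4+o(1)}\Lambda^{1/2-\gamma}.\tag{14}$$
For $D(1)$, the same bound holds at any fixed step of an unfinished burst.

*Step 3: One horizon.* Run one $(n,\sqrt n/4)$-burst, and then use type 3 forever. The burst ends before step $n/3$. For $n/3\le k\le n$ we have $N_2(k)\ge\sqrt n\log n$, so $D_k(5)$ and $D_k(6)$ are nonnegative under (6). By (12) and (14),
$$r(n)\le n^{(1-\gamma)/4+o(1)}.$$

*Step 4: All horizons.* For each sufficiently large power of two $m$, start an $(m,m^{2/5})$-burst at a step chosen uniformly and independently from $(m,3m/2]$. It ends before step $2m$. Use type 3 at all other steps.

Let $m<k\le2m$. The previous burst ensures $N_2(k)\gtrsim\sqrt k\log k$. The Gaussian tail bound for $J_k$ then shows that $D_k(5)^-$ and $D_k(6)^-$ have mean $o(1)$.

There are $O(\log m)$ completed bursts. By (14), they contribute at most $m^{(4-3\gamma)/20+o(1)}$ to $\sum_{i=1}^4\mathsf ED_k(i)^-$. So does the effect of an unfinished burst on $D(1)$.

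It remains to bound the effect of an unfinished burst on $D(2),D(3),D(4)$. For each $j$, its starting time makes $k$ its $j$-th step with probability at most $2/m$. The negative parts are then at most $\sqrt j\log m$, outside a negligible event. By (13), it lasts at least $j$ steps with probability at most $m^{o(1)}(\sqrt m/j)^{\gamma/2}$, for all $j\le2m^{4/5}$. The expected effect is therefore at most
$$m^{-1+o(1)}\sum_{j\le2m^{4/5}}\sqrt j\,(\sqrt m/j)^{\gamma/2}=m^{(4-3\gamma)/20+o(1)}.$$

By (12), this single design has $\rho(n)\le n^{(4-3\gamma)/20+o(1)}$ as $n\to\infty$. Corollary 3.1 completes the proof. ∎
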